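# The Exact Approximation Threshold for Integer Maximum Flow in Wireless Sensor Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many indivisible packets a network of battery-powered sensors, with several sources, can deliver to a base station. Consider identical sensors in the plane with range 1, where a transmission over distance $d$ costs $d^2$ and each battery holds a fixed amount $E\ge 1$ of energy. We show that, unless P=NP, the best constant approximation ratio attainable in polynomial time is exactly $1-1/E$. If the algorithm may use batteries of size $E'\ge 1$ and is compared with the optimum for size $E$, the best ratio is exactly $(E'-1)/E$. For general graphs with costs in $\{1,\dots,c\}$, $c\ge2$, and identical integer batteries $E,E'\ge c$, it is exactly $(E'-c+1)/E$. This holds even with two power settings, on acyclic and on symmetric networks. In contrast, we give a polynomial time approximation scheme for networks of bounded treewidth. We also show that the problem with several sources is NP-hard for treewidth two, which answers a question of Bodlaender, Tan, van Dijk and van Leeuwen.

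## 1 Introduction

Each transmission of a wireless sensor uses up part of a battery that will not be recharged. The amount of data that a sensor network can deliver to its base station is therefore finite, and it depends on how the packets are routed. If packets may be split, the best routing is the solution of a linear program (see e.g. [3,6]).

Bodlaender, Tan, van Dijk and van Leeuwen [2] asked what happens when packets cannot be split. They call this the *Integer Max-Flow WSNC* problem. They proved that it is APX-hard with two power settings, strongly NP-hard on a line, and NP-hard for treewidth three. They gave two approximation algorithms. One loses the ratio between the largest and the smallest cost at a sensor, and the other loses at most one packet per arc. They conjectured that the second is a step towards a 2-approximation, and they left treewidth two open.

Nutov [10] gave a bicriteria algorithm that exceeds the batteries by a factor of at most 4. He also stated that $\lfloor \mathrm{OPT}/16\rfloor$ packets can be delivered in polynomial time without exceeding them. Our results are incompatible with this second statement unless P=NP; see the end of Section 3.3.

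These results do not say how much has to be lost with a given kind of sensor. A real battery lasts for many transmissions, and one expects the loss to shrink as the battery grows. We determine this loss exactly. If no transmission uses more than a fraction $\delta$ of the sender's battery, then a fraction $1-\delta$ of the optimum can be delivered in polynomial time, and every larger constant fraction is NP-hard to guarantee. With batteries enlarged by a factor $\beta$, the threshold is $\beta-\delta$. The hardness holds for every fixed rational $\delta\in(0,1]$, already for identical sensors in the plane with limited range and quadratic costs. We obtain an equally sharp result in the fixed range model, for identical sensors with integer costs and batteries. As in [2], there may be many sources, and sensors may share a position.

The main contribution is the hardness result. The matching algorithm applies the rounding of Shmoys and Tardos [12] at each sensor. It keeps one most expensive transmission in reserve at every sensor, which looks wasteful, because a good solution may need expensive transmissions only in a small part of the network. Our reduction hides that part in the hypergraph vertex cover instances of Dinur, Guruswami, Khot and Regev [5]. An efficient algorithm then has to pay for the reserve on nearly all of its flow.

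On graphs of bounded treewidth this threshold disappears: we give a polynomial time approximation scheme (PTAS) for arbitrary costs and batteries. With several sources, the exact problem is NP-hard already for treewidth two.

Section 2 fixes the model and states the hardness result from which we reduce. Section 3 proves the lower bounds and then gives the matching algorithm. Section 4 deals with bounded treewidth.

## 2 Preliminaries

### 2.1 The Model

A network is a directed graph $G=(N,A)$. One node $t$, the *sink*, has no outgoing arcs. The other nodes are *sensors*, and some sensors are *sources*. Sensor $i$ has battery $E_i$, and sending one packet over the arc $ij$ costs it $e_{ij}$. These numbers are non-negative rationals. We assume that no path from a source to $t$ has cost zero, so that the optimum is finite.

A network is *symmetric* if each arc between two sensors has a reverse arc of the same cost.

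A *unit-range configuration* consists of sensors and a sink at rational points of the plane, not necessarily distinct. Each sensor has an arc to every other node at distance $d\le 1$, of cost $d^2$. If all batteries equal 1, this is the geometric model of [2] with equal batteries, since longer arcs could not be used anyway.

### 2.2 The Problem

A *flow* is a function $f:A\to\mathbb{R}_{\ge0}$ for which inflow equals outflow at each sensor that is not a source. Its *value* is the inflow of $t$. It is *feasible* if
$$\sum_{j:\,ij\in A} f_{ij}\,e_{ij}\le E_i\qquad\text{for every sensor } i .$$
The Integer Max-Flow WSNC problem asks for a feasible integer flow of maximum value $\mathrm{OPT}$. Dropping integrality gives the *LP relaxation*.

By path decomposition, each flow can be decreased, without changing its value, to a weighted sum of at most $|A|$ simple paths that run from a source to $t$ and enter no source. This preserves feasibility and integrality.

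An algorithm has *ratio* $r$ if it always returns a feasible integer flow of value at least $r\cdot\mathrm{OPT}$. Thus a 2-approximation has ratio $1/2$. For identical sensors, let $\mathrm{OPT}(E)$ be the optimum when all batteries equal $E$. An *$(E,E')$-algorithm with ratio $r$* returns an integer flow that is feasible for batteries $E'$ and has value at least $r\cdot \mathrm{OPT}(E)$. Ordinary approximation is the case $E'=E$. The numbers $E$ and $E'$ are constants.

### 2.3 Vertex Covers in Hypergraphs

A *vertex cover* of a hypergraph is a set of vertices that meets every hyperedge. For $0<\gamma<1/2$ we consider the following promise problem.

$\gamma$-GAP COVER

INSTANCE: A hypergraph with vertex set $U=\{1,\dots,n\}$ and non-empty hyperedges $C_1,\dots,C_m$.

QUESTION: Is there a vertex cover with at most $\gamma n$ vertices (**Yes**), or does every vertex cover have at least $(1-\gamma)n$ vertices (**No**)?

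**Theorem 1 (Dinur, Guruswami, Khot and Regev [5])** *For every fixed $0<\gamma<1/2$, the problem $\gamma$-GAP COVER is NP-hard.*

More precisely, Section 4 of [5] shows that for $k$-uniform hypergraphs, $k\ge 3$, it is NP-hard to distinguish a minimum cover of relative weight at most $1/(k-1)+\varepsilon$ from one of relative weight at least $1-\varepsilon$. As noted in [5], the weights can be removed by duplicating vertices. Theorem 1 follows by taking $k$ large.

## 3 Complexity

We first describe the reduction for a general class of graphs and bound the flow in a No-instance. Next we realize it with two power settings, and then with identical sensors in the plane. Finally, we give the algorithm that meets these bounds.

### 3.1 General Graphs

Fix an instance of $\gamma$-GAP COVER and a positive integer $P$. Put
$$K=\lceil 1/\gamma\rceil,\qquad L=KnP.$$
The network has $K$ *stages* of $m$ *sections* each. For $1\le k\le K$ and $1\le j\le m$, section $h=(k-1)m+j$ belongs to stage $k$ and represents the hyperedge $C(h)=C_j$.

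The idea is as follows. Each stage has one lane for each vertex, and each lane can bring $P$ new packets to the end of the stage. The packets from earlier stages must cross every section. They can cross section $h$ through the lane of any vertex of $C(h)$, but this requires expensive transmissions, which lower the capacity of that lane. So in each stage, either the lanes of a vertex cover lose capacity, or the flow from all earlier stages meets a bottleneck.

Putting the hyperedges in series is the usual way to encode a covering problem as a minimum label path problem (see e.g. [8]). Here the lanes turn the number of labels into a loss of flow, and the repetition over many stages makes the bottleneck negligible.

**Definition 2** *In a* lane network, *the sensors are partitioned into* hubs *$Z_0,\dots,Z_{Km}$ and* lanes *$(k,u)$, for $1\le k\le K$ and $u\in U$.*

*A lane is a sequence of disjoint sets of sensors, called* stations. *The sources are the sensors in the first stations of the lanes. Some stations, other than the first and the last, consist of a single sensor that is designated a* valve. *Lane $(k,u)$ has $L$ valves for each section of stage $k$, in the order of the sections. Its valves in section $h$ are called* gates *if $u\in C(h)$.*

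*Every arc joins, in one direction or the other, one of the following pairs:*

1. *two sensors of one hub, or a sensor of $Z_{Km}$ and $t$;*
2. *two sensors of one lane, with no valve strictly between their stations;*
3. *a gate of section $h$ and a sensor of $Z_{h-1}\cup Z_h$;*
4. *a sensor in the last station of a lane of stage $k$ and a sensor of $Z_{km}$;*
5. *a sensor of $Z_h$ and a lane sensor that lies strictly between the last valve of section $h$ and the first valve of section $h+1$ on its lane.*

An arc of type 5 that goes from a lane to a hub is a *leak*. Leaks will only occur in the plane. We say that the network has *bounds $(Q,R,D)$* if, in every integer flow that is feasible for batteries $E'$,

- each valve sends at most $Q$ packets;
- each gate that sends a packet to a hub sends at most $R$ packets in total;
- the leaks of each lane together carry at most $D$ packets.

**Lemma 3** *For a No-instance, a lane network with bounds $(Q,R,D)$ satisfies*
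$$\mathrm{OPT}(E')\le Kn\,(R+D+2\gamma Q).$$

**PROOF.** Take an integer flow that is feasible for batteries $E'$. Call a gate *open* if it sends a packet to a hub. Call a section *closed* if it has no open gate. Let $h$ be the last closed section and let $k$ be its stage. If no section is closed, put $h=k=0$.

We mark valves as follows. In each lane of stage $k$, mark the last valve of section $h$. In each lane of a later stage, mark the first open gate, or the last valve if the lane has no open gate. Let $Y$ consist of

- the hubs $Z_g$ with $g<h$;
- the lanes of the stages before $k$;
- in each remaining lane, the stations up to and including the marked valve.

The set $Y$ contains all sources and does not contain $t$. So the value of the flow is at most the number of packets on arcs that leave $Y$. We claim that each such packet is sent by a marked valve or over a leak.

First suppose that the sender lies in a hub $Z_g$ with $g<h$. An arc of type 1 stays in $Z_g$, as $g<Km$. An arc of type 3 ends in a gate of section $g$ or $g+1$, and all valves of sections up to $h$ lie in $Y$. An arc of type 4 ends in a lane of a stage $k'$ with $k'm=g<h\le km$, so $k'<k$. An arc of type 5 ends before the first valve of section $g+1\le h$ on its lane. In each case the receiver lies in $Y$.

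Now suppose that the sender is an unmarked lane sensor in $Y$. An arc of type 2 cannot pass the marked valve, so it stays in $Y$. If the arc has type 3, the sender is an open gate. It does not belong to a stage after $k$, since no open gate precedes the marked valve there. As section $h$ is closed, the gate lies in a section $g<h$, and both $Z_{g-1}$ and $Z_g$ are in $Y$. If the arc has type 4, the sender is in the last station of its lane. This lane must then belong to a stage $k'<k$, and $Z_{k'm}\subseteq Y$. An arc of type 5 is a leak. This proves the claim.

The marked valves of stage $k$ send at most $nQ$ packets. In a later stage, every section has an open gate. Hence the vertices whose lanes have an open gate form a vertex cover, and at most $\gamma n$ lanes have no open gate. The marked valves of such a stage therefore send at most $nR+\gamma nQ$ packets. All leaks together carry at most $KnD$ packets. So the value is at most
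$$nQ+K(nR+\gamma nQ)+KnD,$$
and the lemma follows from $1\le\gamma K$. $\square$

For a vertex cover $T$ we define the *canonical routing*. For each stage $k$ and each $u\notin T$, let $P$ packets start in the first station of lane $(k,u)$, visit its stations in order, and enter $Z_{km}$. There are at most $L$ packets in all, so we can give them distinct numbers from $\{1,\dots,L\}$. For each section $h$, choose a vertex $u_h\in T\cap C(h)$. When packet $p$ has reached $Z_{h-1}$, it moves on to $Z_h$ through the $p$-th gate of section $h$ on the lane of $u_h$. From $Z_{Km}$ it goes to $t$.

In this routing, a valve either sends $P$ packets to the next station and nothing else, or it sends at most one packet. For a Yes-instance we can choose $T$ such that at least $(1-\gamma)KnP$ packets arrive.

Suppose that the canonical routing can be carried out with batteries $E$. By Lemma 3, an $(E,E')$-algorithm then separates the Yes-instances from the No-instances as soon as its ratio exceeds
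$$\frac{R+D+2\gamma Q}{(1-\gamma)P}. \tag{1}$$

### 3.2 Fixed Range Model

**Theorem 4** *Fix integers $c\ge2$ and $E,E'\ge c$, and let $\varepsilon>0$. Unless P=NP, there is no polynomial time $(E,E')$-algorithm with ratio $(E'-c+1)/E+\varepsilon$ for networks with costs in $\{1,c\}$. This holds for acyclic networks, and also for symmetric networks.*

**PROOF.** Take $P=E$. Each hub consists of $L$ sensors. Each lane is a directed path formed by a source, $mL$ valves and one last sensor, with arcs of cost 1. We add the following arcs.

- Each gate of section $h$ gets an arc from every sensor of $Z_{h-1}$ and an arc to every sensor of $Z_h$, all of cost $c$.
- The last sensor of each lane of stage $k$ gets an arc of cost 1 to every sensor of $Z_{km}$.
- Each sensor of $Z_{Km}$ gets an arc of cost 1 to $t$.

This is an acyclic lane network of polynomial size. To obtain a symmetric lane network, add the reverse of each arc between sensors, at the same cost. The rest of the proof applies to both networks.

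In the canonical routing, let packet $p$ use the $p$-th sensor of each hub that it visits. Every sensor then sends either $E$ packets of cost 1, or at most one packet of cost at most $c\le E$. So batteries $E$ suffice.

With battery $E'$, a valve sends at most $E'$ packets. A gate that sends a packet to a hub pays $c$ for it, and can send at most $E'-c$ further packets. There are no leaks. Hence the network has bounds $(E',\,E'-c+1,\,0)$, and (1) equals
$$\frac{E'-c+1+2\gamma E'}{(1-\gamma)E}.$$
For small $\gamma$ this is less than $(E'-c+1)/E+\varepsilon$, and Theorem 1 completes the proof. $\square$

### 3.3 The Geometric Model

In the plane, the hubs have to cross the lanes. Since all sensors have the same range, a lane can send packets into a hub at each crossing. We make this leakage negligible by using the quadratic cost. A row of single sensors with spacing $1/M$ can carry on the order of $M^2$ packets. Only $O(M)$ of its sensors are near the hub, and each of them can afford only a constant number of transmissions to it.

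**Theorem 5** *Fix rationals $E,E'\ge1$ and let $\varepsilon>0$. Unless P=NP, there is no polynomial time $(E,E')$-algorithm with ratio $(E'-1)/E+\varepsilon$ for unit-range configurations.*

**PROOF.** Put
$$M=2mK,\qquad \eta=1/M,\qquad P=\lfloor EM^2\rfloor,\qquad X_h=h\,\bigl(4+L(1+\eta)\bigr),$$
where $L=KnP$ as before. A *grid point* is a point of $\eta\mathbb{Z}^2$. Section $h$ lies between the vertical lines $x=X_{h-1}$ and $x=X_h$; see Figure 1.

Lane $(k,u)$ lies on the line $y=6u$, with its stations ordered from left to right. For each section $h$ of stage $k$ it has the following stations.

- *Pools:* $L$ sensors at each position $x=X_{h-1}+2+\ell(1+\eta)$, for $0\le\ell\le L$. The last of these is at $x=X_h-2$.
- *Valves:* one sensor at each position $x=X_{h-1}+2+\ell(1+\eta)-\eta$, for $1\le \ell\le L$.
- A *bridge*, if $h<km$: one sensor at each grid point with $|x-X_h|<2$. Each of these sensors is a station.

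The first pool of the lane consists of sources. Hub $Z_h$ has $L$ sensors at each grid point in the union of the following sets.

- The *spine:* the segment $\{X_h\}\times[0,6n+2]$, without the points that have $|y-6u|<1/2$ for some $u\in U$.
- *Upper combs*, if $h<Km$: for each $u\in C(h+1)$, the segment $[X_h,\,X_{h+1}-2-\eta]\times\{6u+2\}$, together with a *tooth* $\{x\}\times[6u+1,6u+2]$ for each gate $(x,6u)$ of section $h+1$.
- *Lower combs*, if $h>0$: for each $u\in C(h)$, the segment $[X_{h-1}+3,\,X_h]\times\{6u-2\}$, together with a tooth $\{x\}\times[6u-2,6u-1]$ for each gate $(x,6u)$ of section $h$.
- *Stubs*, if $h$ is a positive multiple of $m$: the segments $[X_h-1,X_h]\times\{6u\}$, for all $u\in U$.

The sink is at $(X_{Km},0)$. For fixed $\gamma$ and $E$, the configuration can be built in polynomial time.

```
   Z(h-1)                          Z(h)
     +---------+-----+-----+        |
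     |         |     |     |        |
     |                              |
 ........o     *o    *o    *o...........o
     |                              |
     |         |     |     |        |
     |         +-----+-----+--------+
```

Fig. 1. One lane in section $h$, with pools (o), gates (\*) and bridges (dots). The drawing is not to scale.

**Lemma 6** *This configuration is a lane network with bounds*
$$Q=E'M^2,\qquad R=1+(E'-1)M^2,\qquad D=16E'mM.$$

**PROOF.** We go through all pairs of nodes at distance at most 1.

*Two lane sensors.* Different lanes are at least 4 apart. The stations next to a valve are at distance 1 on its left and $\eta$ on its right. So no arc passes over a valve, and all these pairs have type 2.

*Two hub sensors.* The hub $Z_h$ lies in the strip $X_{h-1}+3\le x\le X_{h+1}-2-\eta$. It therefore suffices to separate $Z_{h-1}$ from $Z_h$. Outside its lower combs, $Z_h$ has $x\ge X_h-1$, which is at least $1+\eta$ to the right of $Z_{h-1}$. Outside its upper combs, $Z_{h-1}$ has $x\le X_{h-1}$, which is at least 3 to the left of $Z_h$. An upper comb and a lower comb have vertical distance at least 2. So no arc joins different hubs. Also, only sensors of $Z_{Km}$ are within reach of the sink.

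*A hub sensor and a lane sensor.* The only hub points within vertical distance 1 of the line $y=6u$ are tips of teeth, points of stubs and points of spines. A tip has vertical distance exactly 1, so it reaches only the gate directly opposite. This gives type 3. A stub of $Z_{km}$ reaches only lane sensors with $X_{km}-2\le x\le X_{km}+1$. There is no bridge at $X_{km}$, so these sensors form the last pool of lane $(k,u)$. This gives type 4. The spine of $Z_h$ reaches only sensors of the bridges at $X_h$. This gives type 5.

It remains to check the bounds. Each arc that leaves a valve costs at least $\eta^2$, which gives $Q$. Each arc from a gate to a hub costs exactly 1, which gives $R$. A leak has length at least $1/2$, so a bridge sensor sends at most $4E'$ packets over leaks. A lane has fewer than $4mM$ bridge sensors, which gives $D$. $\square$

Next we carry out the canonical routing with batteries $E$. The grid points of a hub are connected by steps of length at most 1. In particular, each gap in a spine has length 1, and its ends are grid points because $M$ is even. Inside a hub, each packet follows a simple path of such steps. Packet $p$ uses the $p$-th sensor at each hub point and in each pool that it visits. So every hub or pool sensor sends at most one packet, at cost at most $1\le E$. A valve or bridge sensor sends either at most one packet, or $P$ packets over distance $\eta$, at total cost $P\eta^2\le E$.

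Finally, $m/M\le\gamma/2$ and $1/M^2\le\gamma$. Dividing the numerator and the denominator of (1) by $M^2$, we see that (1) is at most
$$\frac{E'-1+\gamma+10\gamma E'}{(1-\gamma)(E-\gamma)}.$$
For small $\gamma$ this is less than $(E'-1)/E+\varepsilon$. Together with Theorem 1, this proves Theorem 5. $\square$

The extreme case $E=E'=1$ rules out the 2-approximation hoped for in [2].

**Corollary 7** *Unless P=NP, the Integer Max-Flow WSNC problem has no polynomial time algorithm with a positive constant ratio, even in the plane with equal batteries.*

In our Yes-instances the optimum grows without bound as $\gamma$ decreases. So the guarantee $\lfloor\mathrm{OPT}/16\rfloor$ stated in [10] would also imply P=NP. The bicriteria result of [10] is not affected.

A small example shows why a bicriteria solution cannot simply be scaled down. Take a directed path of $c$ sensors whose first sensor is the only source. All batteries are $c$, the arcs of the path cost 1, and each sensor has an arc of cost $c$ to $t$. With doubled batteries, $c$ packets can be delivered. With the given batteries the optimum is 1, because the first sensor that sends to $t$ can send nothing else.

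### 3.4 Approximation Algorithms

The next lemma is the rounding of Shmoys and Tardos [12], applied to the outgoing arcs of each sensor. Its nested capacities are a special case of the polymatroidal flows of Lawler and Martel [9]. Let $b_i$ be the largest cost of an arc leaving $i$, or 0 if there is no such arc.

**Lemma 8** *Given a rational flow $z$, one can compute in polynomial time an integer flow $f$ of at least the same value such that, for every sensor $i$,*
$$\sum_j f_{ij}e_{ij}\le \sum_j z_{ij}e_{ij}+b_i .$$
*The inequality is strict if $b_i>0$.*

**PROOF.** We may assume that $z$ enters no source. Let $ij_1,\dots,ij_d$ be the arcs leaving sensor $i$, ordered such that their costs satisfy $e_1\ge\dots\ge e_d$. Put $e_{d+1}=0$ and $\sigma_r=\sum_{l\le r}z_{ij_l}$.

Replace these arcs by a directed path $i,i_d,i_{d-1},\dots,i_1$ through new nodes, and an arc of unbounded capacity from each $i_r$ to $j_r$. The arc of the path that enters $i_r$ gets capacity $\lceil\sigma_r\rceil$. Do this for all sensors, and add a super source with unbounded arcs to all sources.

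The result is an ordinary flow network with integer capacities, in which $z$ induces a flow. So an integer maximum flow has at least the value of $z$. Let $f$ be the corresponding flow in $G$. Then $\sum_{l\le r}f_{ij_l}\le\lceil\sigma_r\rceil<\sigma_r+1$, and hence
$$\sum_{l}f_{ij_l}e_l=\sum_{r=1}^d(e_r-e_{r+1})\sum_{l\le r}f_{ij_l}\le\sum_{r=1}^d(e_r-e_{r+1})(\sigma_r+1)=\sum_l z_{ij_l}e_l+e_1 .$$
If $e_1>0$, then some coefficient $e_r-e_{r+1}$ is positive, and the inequality is strict. $\square$

We can now state the main result.

**Theorem 9** *In each of the following settings, the given ratio is attained by a polynomial time algorithm. Unless P=NP, no larger constant ratio is.*

1. *Ratio $(E'-1)/E$, for $(E,E')$-algorithms on unit-range configurations, with fixed rationals $E,E'\ge1$.*
2. *Ratio $(E'-c+1)/E$, for $(E,E')$-algorithms on networks with costs in $\{1,\dots,c\}$, with fixed integers $c\ge2$ and $E,E'\ge c$.*
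3. *Ratio $\beta-\delta$, on networks with arbitrary batteries and $e_{ij}\le\delta E_i$ for all arcs, when the algorithm may use energy $\beta E_i$ at sensor $i$. Here $0<\delta\le1$ and $\beta\ge\delta$ are fixed rationals.*

**PROOF.** Let $r$ be the stated ratio. Solve the LP relaxation for the original batteries, multiply the solution by $r$, and apply Lemma 8. The resulting integer flow has at least $r$ times the optimal value.

In case 1, each sensor uses at most $rE+1=E'$ energy. In case 2, it uses less than $rE+c=E'+1$; the amount is an integer, so it is at most $E'$. In case 3, sensor $i$ uses at most $(\beta-\delta)E_i+\delta E_i=\beta E_i$.

Hardness in cases 1 and 2 is given by Theorems 5 and 4. For case 3, apply Theorem 5 with $E=1/\delta$ and $E'=\beta/\delta$. $\square$

For $E=E'=c$, the threshold in case 2 is $1/c$. So for every integer $\rho\ge 2$, the factor $\rho$ in Theorem 16 of [2] is best possible unless P=NP.

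## 4 Graphs with Bounded Treewidth

The treewidth of a network is that of its underlying undirected graph, including the sink. We refer to [4] for tree decompositions. In this section, costs and batteries are arbitrary and are written in binary.

### 4.1 Graphs of Treewidth Two

In [2] the problem is solved in polynomial time when there is a single source and the treewidth remains at most two after joining it to the sink. The case of several sources was left open.

**Theorem 10** *The Integer Max-Flow WSNC problem with several sources is NP-hard on acyclic networks of treewidth two.*

**PROOF.** We reduce from the following NP-complete problem [7].

2-PARTITION

INSTANCE: Positive integers $a_1,\dots,a_n$ with sum $2B$.

QUESTION: Is there a set of indices $I$ with $\sum_{i\in I}a_i=B$?

After doubling all numbers we may assume that $a_i\ge2$. Take a sensor $u$ with battery $2B$ and a sensor $v$ with battery $B$, each with an arc of cost 1 to $t$. For each $i$ add two sensors:

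- a source $s_i$ with battery $2a_i(a_i-1)$, an arc of cost $a_i-1$ to $r_i$, and an arc of cost $2a_i-1$ to $v$;
- a relay $r_i$ with battery $2a_i$, an arc of cost 1 to $u$, and an arc of cost $2a_i$ to $v$.

The network is acyclic. Removing $v$ from the underlying graph leaves a tree, so the treewidth is at most two.

In a feasible integer flow, let $x_i$ be the number of packets from $r_i$ to $u$, and let $y_i$ be the total number from $s_i$ and $r_i$ to $v$. We claim that
$$x_i+2y_i\le 2a_i,\quad\text{with equality only if }(x_i,y_i)\in\{(2a_i,0),\,(0,a_i)\}. \tag{2}$$

Suppose first that $r_i$ sends a packet to $v$. This empties its battery, so $x_i=0$. After supplying that packet, $s_i$ has $(2a_i-1)(a_i-1)$ energy left, which pays for exactly $a_i-1$ direct packets to $v$. So $y_i\le a_i$, and the pair $(0,a_i)$ is attainable.

Otherwise, the battery of $s_i$ gives $(a_i-1)x_i+(2a_i-1)y_i\le2a_i(a_i-1)$, that is,
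$$x_i+2y_i+\frac{y_i}{a_i-1}\le 2a_i .$$
Equality in (2) now forces $y_i=0$, and the pair $(2a_i,0)$ is attainable. This proves (2).

A flow of value $3B$ has $\sum x_i=2B$ and $\sum y_i=B$. Hence $\sum(x_i+2y_i)=4B=\sum 2a_i$, and equality holds in (2) for every $i$. The indices with $y_i=a_i$ then solve the 2-PARTITION instance. Conversely, given a solution $I$, use the pair $(0,a_i)$ for $i\in I$ and $(2a_i,0)$ for $i\notin I$. This gives a feasible flow of value $3B$. $\square$

### 4.2 Graphs of Any Bounded Treewidth

The dynamic program of [2] is pseudo-polynomial, because it records the exact energy used by a sensor. As in approximation schemes for knapsack problems [11], we treat only a few expensive items exactly. The other costs are rounded up, which requires spare energy at the sensors. Discarding a packet separately for each sensor could destroy the whole flow. We show that one small loss of flow creates the spare energy at all sensors at once.

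**Theorem 11** *For every fixed $w$, the Integer Max-Flow WSNC problem has a PTAS on networks of treewidth at most $w$, with any number of sources.*

**PROOF.** Fix an integer $q\ge2$. We give an algorithm with ratio $1-1/q$. Put $F=q|A|$.

Solve the LP relaxation, decompose the solution into at most $|A|$ paths, and round the flow on each path down. This loses at most $|A|$ packets, the bound of Theorem 17 of [2]. If the LP value is at least $F$, we are done. So assume that $\mathrm{OPT}<F$.

For a threshold $\tau>0$, the *rounded cost* of a packet of cost $e$ is $e$ if $e>\tau$, and otherwise it is $e$ rounded up to a multiple of $\tau/F$. For $\tau=0$ nothing is rounded. Call an integer flow *coarse* if each node sends at most $F$ and receives at most $F$ packets, and each sensor $i$ has a threshold $\tau_i\in\{0\}\cup\{e_{ij}: ij\in A\}$ such that

- fewer than $q$ of the packets sent by $i$ cost more than $\tau_i$, and
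- the rounded costs of the packets sent by $i$ sum to at most $E_i$.

Every coarse flow is feasible.

**Lemma 12** *There is a coarse flow of value at least $(1-1/q)\,\mathrm{OPT}$.*

**PROOF.** Let $f$ be an optimal flow that is a sum of $\mathrm{OPT}$ simple paths, none of which enters a source. Replace each arc $ij$ by $f_{ij}$ parallel arcs of capacity 1.

For a sensor $i$ that sends fewer than $q$ packets, put $\tau_i=0$. For any other sensor $i$, select its $q$ most expensive outgoing unit arcs, and let $\tau_i$ be the smallest of their costs. Move the tails of the selected arcs to a new node $i'$, and add an arc $ii'$ of capacity $q-1$.

Putting $1-1/q$ on every unit arc and $q-1$ on every arc $ii'$ gives a flow that respects these integer capacities. So there is an integer flow of value at least $(1-1/q)\,\mathrm{OPT}$ that respects them too. It corresponds to a flow $g\le f$ in $G$.

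In $g$, each node sends and receives at most $F$ packets, and fewer than $q$ packets of sensor $i$ cost more than $\tau_i$. If $\tau_i>0$, then at least one selected arc of $i$ is unused, so $i$ spends at most $E_i-\tau_i$. Rounding adds at most $F\cdot\tau_i/F=\tau_i$. Hence $g$ is coarse. $\square$

It remains to find a coarse flow of maximum value. Compute a tree decomposition of width at most $w$ [1] and add $t$ to all bags. Make it a nice tree decomposition in which each arc is introduced exactly once [4], with $\{t\}$ as the bag of the root and of the leaves.

The *signature* of a partial solution records the number of packets received by $t$. For each sensor $i$ in the bag it records $\tau_i$ and four counters: the packets received, the packets sent, the packets sent that cost more than $\tau_i$, and the total rounded cost.

The last counter is a sum of fewer than $q$ arc costs and a multiple of $\tau_i/F$ between 0 and $F\tau_i$. For given $\tau_i$ it thus takes at most $(|A|+1)^{q-1}(F^2+1)$ values. So each bag has $(q|A|)^{O(qw)}$ signatures.

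We compute the attainable signatures from the leaves upwards.

- At a leaf, $t$ has received no packets.
- When a sensor is introduced, try each threshold and set its counters to zero.
- When an arc is introduced, try each flow value in $\{0,\dots,F\}$ and update the counters of its ends.
- At a join node, combine signatures with equal thresholds by adding their counters.
- When a sensor is forgotten, require that it is a source or has sent as many packets as it has received.

At every step, discard the signatures that exceed a bound in the definition of a coarse flow. Since each arc is counted once and the counters never decrease, the signatures at the root give exactly the values of the coarse flows. A best coarse flow is recovered by backtracking. With Lemma 12, this proves Theorem 11. $\square$

For $w\ge3$ there is no fully polynomial approximation scheme unless P=NP. Indeed, in the NP-hard instances of Theorem 22 of [2], the optimum is at most the number of nodes.

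## 5 Conclusion

For identical sensors in the plane with unit range and quadratic costs, keeping one full-range transmission in reserve at every sensor gives the best constant ratio attainable in polynomial time, unless P=NP. This holds for every fixed battery size of at least one such transmission, and for every fixed enlargement of the batteries. The same method gives the exact threshold for identical sensors with integer batteries and costs in $\{1,\dots,c\}$. On graphs of bounded treewidth there is a PTAS, although with several sources the problem is NP-hard already for treewidth two.

Our geometric construction needs two dimensions, and we do not know whether there is a PTAS on the line. We also leave open the exact threshold for two fixed power settings when the smaller cost does not divide the larger cost and the battery, and the complexity for a single source on general graphs of treewidth two.
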